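\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Lib}{\mathcal{P}}
\newcommand{\Up}{\mathrm{Up}}

\begin{document}

\title[Decentralized Supervisory Control without Prior Agreement]{Decentralized Supervisory Control without Prior Agreement:\\ Eventual Tracking in Generic Networks}
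\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pola, Pepe and Di Benedetto showed that noncommunicating local controllers can enforce regular specifications on an incrementally stable network, provided that they agree beforehand on a word and start it together. We determine when local feedback can replace this agreement, for finite input sets and $\omega$--regular specifications to be tracked after a finite transient. Each controller reads one slightly noisy scalar from its own subsystem and starts in an arbitrary internal state. For generic contractive nonlinear networks, finite--state controllers of this kind approach the centralized accuracy for every specification if and only if the interaction graph is unilateral: of any two subsystems, one is reachable from the other. We then consider stable linear networks with finite--valued disturbances and with parameters outside an algebraic hypersurface. On unilateral graphs, controllers of the same kind approach the accuracy attainable with a common clock and a unit--delay link of unlimited capacity along every edge, and for rational data synthesis is decidable up to any positive accuracy margin. On all other graphs this synthesis problem is undecidable, if every subsystem has at least two input values and two disturbance values.
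\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Decentralized control saves the cost of a communication infrastructure, and its basic question is how much is lost in exchange. For regular language specifications on incrementally stable networks with finite input sets, Pola, Pepe and Di Benedetto \cite{PPD} proved that every word enforced by their centralized controller is also enforced by local open--loop controllers. One limitation remains. The local controllers must settle on the word in advance and begin to execute it at the same instant. If one of them restarts or skips a step, coordination may be lost forever. In \cite{PPD}, the need for agreement is regarded as intrinsic to architectures without communication.

For the first letters of a word this is correct, because controllers that have observed nothing cannot coordinate. Many specifications, however, describe persistent operation, as the periodic heating schedule of \cite{PPD} does. The subsystems are physically coupled, so each local state carries some trace of what the other controllers are doing. We ask when this trace is enough to reach agreement.

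The answer is a property of the interaction graph. Call the graph \textit{unilateral} if, of any two vertices, at least one can be reached from the other. All connected networks with two--way couplings qualify, and so do cascades. Specifications are to be tracked after a finite transient, and every controller has at least two input values. We prove the following.

\begin{itemize}
\item[(i)] Generic contractive nonlinear networks are \textit{transparent}: the steady--state response of one scalar sensor determines the periodic inputs of all subsystems upstream of it (Theorem \ref{generic}).
\item[(ii)] In a transparent incrementally stable network, agreement can be dispensed with for every specification, at an arbitrarily small loss of accuracy, if and only if the graph is unilateral (Theorem \ref{main}). The controllers are finite--state, tolerate small sensor noise and work from arbitrary internal states.
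\item[(iii)] Consider stable linear networks with finite--valued disturbances and parameters outside an algebraic hypersurface. On unilateral graphs, such controllers approach the accuracy attainable with a common clock and unlimited communication at one edge per step. For rational data, synthesis is decidable up to an accuracy margin (Theorem \ref{dist}). On every other graph it is undecidable, if each subsystem has at least two disturbance values (Theorem \ref{undec}).
\end{itemize}

The model of the network is known at design time. No word, starting time or initial state is shared. The price is sensor precision, which must in general grow with the diameter of the graph (Remark \ref{precision}).

Several earlier ideas enter the proofs. Signaling through the plant goes back to Witsenhausen \cite{Wit} and to decentralized controllability of linear systems \cite{KHY}; see \cite{SH} for generic linear networks. There the signals are real numbers that can be chosen freely. Here the inputs are finite and may be entirely dictated by the specification. Recovery of finite--valued inputs from few outputs is studied in \cite{DPB}, and our linear decoding argument follows the principle of real interference alignment \cite{MOMK}. The dimension count behind (i) adapts the idea that rigid synchrony in a network must be balanced \cite{GST,Ste}; see \cite{Joly} for generic observability from one cell. Convergence from arbitrary internal states is Dijkstra's self--stabilization \cite{Dij}.

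On the discrete side, distributed synthesis is decidable for nested information and undecidable for incomparable information \cite{PR,KV,FS}, and bounded--delay sharing is known to be tractable in principle \cite{Tri,NMT}. We use these results and ideas for (iii). In them, as in recent work on decentralized supervision \cite{Yin} and on networks with local regular specifications \cite{Pola26}, the information pattern is part of the problem data. Here it is derived from the physical coupling. We know of no earlier result that removes the agreement of \cite{PPD} or characterizes the graphs on which this is possible.

Section \ref{sec2} formulates the problem and Section \ref{sec3} studies transparency. The controllers are designed in Section \ref{sec4} and compared with centralized ones in Section \ref{sec5}. Section \ref{sec6} treats disturbances and synthesis. An example and conclusions follow. The Appendix collects the results that we quote.

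\section{Networks of control systems and problem formulation}\label{sec2}

Let $\G$ be a directed graph on $\{1,\dots,N\}$, and let $\Nb[i]$ consist of $i$ and its in--neighbors. Let $d(j,i)$ be the length of a shortest path from $j$ to $i$, with $d(i,i)=0$ and $d(j,i)=\infty$ if there is no path. The \textit{upstream set} of $i$ is $\Up(i)=\{j: d(j,i)<\infty\}$. Graph $\G$ is unilateral exactly when its vertices can be numbered so that
\begin{equation}\label{order}
\Up(1)\subseteq \Up(2)\subseteq\dots\subseteq \Up(N).
\end{equation}
We always number unilateral graphs in this way. A network on $\G$ is
\begin{equation}\label{net}
\Sigma_i:\quad x_i(t+1)=f_i\big(x_{\Nb[i]}(t),u_i(t)\big),\qquad x_i(t)\in\R^{n_i},\quad u_i(t)\in\U_i,
\end{equation}
where $f_i$ is continuous and $\U_i$ is finite with at least two elements. We write $x(t+1)=f(x(t),u(t))$ for the whole network $\Sigma$, and set $n=\sum_i n_i$ and $\U=\prod_i\U_i$. Symbol $\|\cdot\|$ denotes the infinity norm.

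\begin{assumption}\label{A}
There is a compact set $\X$, invariant under all inputs, which every trajectory enters. There is a sequence $\beta(\tau)\to0$ such that any two trajectories starting in $\X$ with the same inputs satisfy $\|x(\tau)-x'(\tau)\|\le\beta(\tau)$.
\end{assumption}

This follows from the incremental stability assumptions of \cite{PPD} (see the Appendix). We assume it through Section \ref{sec5} and set $\beta(\infty)=0$.

A \textit{specification} is an $\omega$--regular language $L_Q\subseteq Y_Q^\omega$ over a finite set $Y_Q\subset\R^n$. For example, a regular language of finite words defines the specification made of the infinite words with infinitely many prefixes in it. A sequence $x(\cdot)$ \textit{meets $L_Q$ within $\theta$} if there are $q\in L_Q$ and $t_0,s_0\geq0$ such that
\[
\|x(t_0+k)-q_{s_0+k}\|\le\theta\qquad\text{for all }k\ge0 .
\]

Let $y_i$ be the first coordinate of $x_i$, and let $\tilde y_i$ be its measured value. A \textit{local controller} is a time--invariant system
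\begin{equation}\label{ctrl}
C_i:\quad c_i(t+1)=F_i(c_i(t),\tilde y_i(t)),\qquad u_i(t)=h_i(c_i(t),\tilde y_i(t)).
\end{equation}
It is \textit{finite--state} if its state set is finite and it reads $\tilde y_i$ through a quantizer with finitely many intervals.

\begin{problem}\label{prob}
Given $\Sigma$, $L_Q$ and an accuracy $\theta$, find local controllers and $\nu>0$ such that the closed--loop trajectory meets $L_Q$ within $\theta$ for every $x(0)$, every combination of initial states $c_1(0),\dots,c_N(0)$, and all measurements with $|\tilde y_i(t)-y_i(t)|\le\nu$.
\end{problem}

The quantification over all internal states is what excludes prior agreement. It also excludes a common clock, since counters may start at unrelated values.

\section{Reading periodic inputs from local measurements}\label{sec3}

Fix $u:\Z\to\U$ and $t\in\Z$. The images of $\X$ under the input words $u(t-\tau)\cdots u(t-1)$ are nested compact sets of diameter at most $\beta(\tau)$. They have one common point $\bar x[u](t)$. The sequence $\bar x[u]$, called the \textit{steady state}, is the unique two--sided trajectory in $\X$ with input $u$. It is periodic when $u$ is. If a trajectory has $x(t-\tau)\in\X$ and receives $u$ at times $t-\tau,\dots,t-1$, then
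\begin{equation}\label{fade}
\|x(t)-\bar x[u](t)\|\le\beta(\tau).
\end{equation}
We write $\bar y_i[u]$ for the first coordinate of $\bar x_i[u]$.

\begin{definition}
Network $\Sigma$ is \textit{$P$--transparent} if, for all $P$--periodic inputs $u,u'$ and all $i$,
\begin{equation}\label{transp}
\bar y_i[u]=\bar y_i[u']\quad\Longrightarrow\quad u_j=u_j'\ \text{ for all }j\in\Up(i).
\end{equation}
It is \textit{transparent} if it is $P$--transparent for all $P$.
\end{definition}

Fix $\G$, the dimensions, the input sets and an integer $k\ge1$. Consider the tuples of $C^k$ maps $f_i(\cdot,u_i)$ with bounded derivatives of orders $1$ to $k$. They form a Banach space, normed by the values at the origin and the suprema of these derivatives. Let $\mathfrak F$ be the open subset of \textit{contractive} networks, for which all maps $f(\cdot,u)$ are contractions in some common norm. They satisfy Assumption \ref{A}. Their periodic steady states are fixed points of contractions and so depend continuously on $f$.

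\begin{theorem}\label{generic}
For each $P$, the $P$--transparent networks are open and dense in $\mathfrak F$. Hence the transparent networks form a dense $G_\delta$ subset of $\mathfrak F$.
\end{theorem}

\begin{proof}
There are finitely many pairs of $P$--periodic inputs, so it suffices to treat one pair $u,u'$. Condition (\ref{transp}) requires certain steady--state outputs to differ, and is therefore open. We prove that it is dense.

Let $I$ be the disjoint union of two copies of $\Z/P\Z$, one for each input. Let $c\mapsto c^+$ be the time successor, which permutes $I$. The two steady states of a network $f$ form a vector $X(f)=(x(c))_{c\in I}$, with inputs $u(c)$. For a scalar coordinate $\alpha$ of subsystem $i$,
\begin{equation}\label{cell}
x_\alpha(c^+)=f_\alpha(p_i(c)),\qquad\text{where } p_i(c)=\big(x_{\Nb[i]}(c),u_i(c)\big).
\end{equation}
A \textit{coincidence} is a triple $(\alpha,c,c')$ with $x_\alpha(c)=x_\alpha(c')$. In a given nonempty open subset of $\mathfrak F$, choose $f$ with the fewest coincidences. Near $f$, no coincidence is created, by continuity. None is destroyed, by minimality. Hence for all $g$ near $f$, the vector $X(g)$ lies in the linear subspace $\Lambda$ defined by the coincidences of $f$.

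Let $v_\alpha$ be the number of distinct values $x_\alpha(c)$. Let $e_\alpha$ be the number of distinct points $p_i(c)$, where $\alpha$ belongs to subsystem $i$. Then $\dim\Lambda=\sum_\alpha v_\alpha$, and (\ref{cell}) gives $v_\alpha\le e_\alpha$.

For each $\alpha$ and each of its $e_\alpha$ points $p$, choose an index $c_p$ with $p_i(c_p)=p$. Choose also a smooth compactly supported function $b_{\alpha,p}$ of $(x_{\Nb[i]},u_i)$ that equals $1$ near $p$ and $0$ near the other points. Define a network $g^\lambda$ on $\G$ by
\[
g^\lambda_\alpha=f_\alpha+\sum_p\lambda_{\alpha,p}\,b_{\alpha,p},
\]
and a $C^1$ map $\Psi:\Lambda\to\R^{\sum_\alpha e_\alpha}$ by
\[
\Psi_{\alpha,p}(X)=X_\alpha(c_p^+)-f_\alpha\big(X_{\Nb[i]}(c_p),u_i(c_p)\big).
\]
For small $\lambda$, the points $p_i(c)$ of $g^\lambda$ stay in the neighborhoods on which the functions $b_{\alpha,p}$ are constant. Equation (\ref{cell}) for $g^\lambda$ then reads $\Psi(X(g^\lambda))=\lambda$. So the image of $\Psi$ contains a neighborhood of the origin. A $C^1$ image of a space of lower dimension has measure zero, whence $\sum v_\alpha\ge\sum e_\alpha$. Thus $v_\alpha=e_\alpha$ for all $\alpha$, which means
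\begin{equation}\label{bal}
x_\alpha(c^+)=x_\alpha(c'^+)\quad\Longrightarrow\quad p_i(c)=p_i(c').
\end{equation}

Suppose now that $\bar y_i[u]=\bar y_i[u']$ for this $f$. By (\ref{bal}), $u_i=u'_i$ and $\bar y_j[u]=\bar y_j[u']$ for all $j\in\Nb[i]$. Repeating the argument backward along paths proves (\ref{transp}). The last assertion follows from Baire's theorem.
\end{proof}

\section{Decentralized supervisory control design without agreement}\label{sec4}

We first reduce the problem to periodic inputs.

\begin{lemma}\label{per}
If some trajectory meets $L_Q$ within $\theta$, then for every $\varepsilon>0$ some periodic input has a steady state that meets $L_Q$ within $\theta+\varepsilon$.
\end{lemma}

\begin{proof}
Choose $\tau$ with $\beta(\tau)\le\varepsilon$. Discarding a prefix, we may assume that the trajectory $x$, with input $u$, lies in $\X$ and satisfies $\|x(t)-q_t\|\le\theta$, where $q$ is a tail of a word in $L_Q$. Fix an accepting run of a B\"uchi automaton for $L_Q$ on that word. There are times $\tau\le t_1<t_2$ at which the run is in the same accepting state and the last $\tau$ inputs are the same. The periodic extension $v$ of $u(t_1)\cdots u(t_2-1)$ then agrees with $u$ at times $t_1-\tau,\dots,t_2-1$. By (\ref{fade}), $\|\bar x[v](t)-q_t\|\le\theta+\varepsilon$ for $t_1\le t<t_2$. Finally, $(q_{t_1}\cdots q_{t_2-1})^\omega$ is a tail of a word in $L_Q$.
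\end{proof}

Let $\G$ be unilateral, let $\Sigma$ be $P$--transparent, and fix $\theta\geq 0$ and $\varepsilon>0$. Let $\Lib$ be the set of \textit{all} $P$--periodic inputs whose steady states meet $L_Q$ within $\theta+\varepsilon/2$. This set is invariant under time shifts. A tuple $(v_1,\dots,v_i)$ of local periodic sequences is \textit{extendable} if it consists of the first $i$ components of a member of $\Lib$.

By transparency there is $\kappa>0$ such that
\begin{equation}\label{gap}
\max_t\big|\bar y_i[u](t)-\bar y_i[u'](t)\big|\ge\kappa
\end{equation}
whenever $P$--periodic inputs $u,u'$ differ on $\Up(i)$. Choose $\tau$ with $\beta(\tau)\le\min\{\kappa/8,\varepsilon/2\}$ and set
\[
\nu=\kappa/8,\qquad H=P+\tau,\qquad R=2NH+1 .
\]
Choose finite quantizers with error at most $\kappa/8$ on the measurements that can occur in $\X$.

Controller $C_i$ stores a $P$--periodic \textit{plan} for its own input, a counter modulo $R$, its last $P$ quantized measurements and its last $R$ readings. At each time it does the following.

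\begin{enumerate}
\item It computes a \textit{reading}: a $P$--periodic input $v$ for which $\bar y_i[v]$ is closest, in the infinity norm, to the last $P$ quantized measurements.
\item If the counter is zero, it looks for a tuple $(v_1,\dots,v_{i-1})$ shared by more than half of the stored readings (the empty tuple if $i=1$). Suppose that there is one, that it is extendable, and that it is no longer extendable when the current plan is appended. Then $C_i$ adopts a new plan $v_i$ for which $(v_1,\dots,v_i)$ is extendable. In all other cases it keeps its plan.
\item It applies the current letter of the plan and increments the counter.
\end{enumerate}

Periodic sequences are stored relative to the present time and rotated at each step. Since $\Lib$ is shift invariant, absolute time is never used, and $C_i$ is a finite--state controller of the form (\ref{ctrl}). The new plan in Step 2 may be chosen by any private preference.

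\begin{theorem}\label{design}
Let $\G$ be unilateral, let $\Sigma$ be $P$--transparent, and let $\Lib\neq\varnothing$. Then these controllers solve Problem \ref{prob} with accuracy $\theta+\varepsilon$. Tracking begins at most $8N^2(P+\tau)$ steps after the state enters $\X$. Every member of $\Lib$ is the input of some closed--loop trajectory.
\end{theorem}

\begin{proof}
Let time $0$ be the time of entry into $\X$. Call a time $t\ge H$ \textit{quiet} if no counter is zero at the times $t-H,\dots,t-1$. The plans do not change on this interval, so the applied input agrees there with one $P$--periodic input $u$. By (\ref{fade}), the last $P$ quantized measurements of $C_i$ are within $3\kappa/8$ of $\bar y_i[u]$. Its reading $v$ is at least as close to them. Hence $\bar y_i[v]$ and $\bar y_i[u]$ differ by at most $3\kappa/4$. By (\ref{gap}), $v$ agrees with $u$ on $\Up(i)$, which contains $1,\dots,i$ by (\ref{order}).

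Each counter is zero once every $R$ steps. So among any $R$ consecutive times $t\geq H$, at most $NH<R/2$ are not quiet. This holds whatever the controllers decide.

Let $T_i=i(H+2R)$. We claim that from time $T_i$ on, the plans of $C_1,\dots,C_i$ never change and form an extendable tuple. For $i=0$ this holds because $\Lib\ne\varnothing$. Assume it for $i-1$. At every quiet time $t\ge T_{i-1}+H$, the first $i-1$ components of the reading of $C_i$ are the final plans of $C_1,\dots,C_{i-1}$. Hence every vote that $C_i$ takes from time $T_{i-1}+H+R$ on returns these plans. One such vote takes place before $T_i$. After it the first $i$ plans are extendable, and later votes leave the plan of $C_i$ unchanged. This proves the claim.

From time $T_N\le7N^2H$ on, the input is a member of $\Lib$. After $\tau$ further steps, the state stays within $\varepsilon/2$ of its steady state. The latter is periodic, so it tracks a tail of a word of $L_Q$ within $\theta+\varepsilon/2$ from any starting time.

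For the last assertion, take $u\in\Lib$. Start at $\bar x[u](0)$ with plans $u_i$, and with the stored measurements and readings generated by that steady state. All readings remain correct, so no plan ever changes.
\end{proof}

\section{Comparison with centralized control architectures}\label{sec5}

The next result shows what goes wrong when two subsystems are too far apart.

\begin{proposition}\label{obst}
Let $\Sigma$ be $2$--transparent, let $i\ne k$, and let $r\in\{1,2,\dots,\infty\}$. Suppose that
\[
\max\{d(i,j),d(k,j)\}\ge r\qquad\text{for all }j\in Z:=\Up(i)\cup\Up(k).
\]
Then there are $\theta_0>0$ and a specification, met within $0$ by some trajectory, for which Problem \ref{prob} has no solution with accuracy $\theta_0$ and $\nu\ge\beta(r)$. This holds even for controllers with infinite state sets.
\end{proposition}

\begin{proof}
Let $\bar u$ be a $2$--periodic input whose components $i$ and $k$ alternate and whose other components are constant. Write $\bar x=\bar x[\bar u]$ and $\bar y_j=\bar y_j[\bar u]$, and let $L_Q=\{(\bar x(0)\bar x(1))^\omega\}$.

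By transparency, no other $2$--periodic input has steady state $\bar x$. Hence $\bar x(0)\ne\bar x(1)$, and $\bar u(t)$ is the only input value that takes $\bar x(t)$ to $\bar x(t+1)$. As $f$ is continuous and $\U$ is finite, there is $\theta_0>0$ with the following property:
\begin{equation}\label{forced}
\begin{array}{c}
\text{if a trajectory meets $L_Q$ within $\theta_0$, then for some $s\in\{0,1\}$}\\
\text{its input is $\bar u(t+s)$ for all large $t$.}
\end{array}
\end{equation}

Suppose that there is a solution with $\nu\ge\beta(r)$; recall that $\nu>0$. Run it with the following noise. Whenever the state is within $\min\{\nu,\|\bar x(0)-\bar x(1)\|/3\}$ of $\bar x(0)$ or $\bar x(1)$, all sensors report their values at that point. At other times they are exact. By (\ref{forced}) and (\ref{fade}), the state converges to the periodic orbit, so eventually the sensors report the orbit exactly. It follows that each $C_j$ has, for each $s\in\{0,1\}$, an internal state $c_j^s$ from which the measurements $\bar y_j(t+s)$, $t\ge0$, produce the inputs $\bar u_j(t+s)$, $t\ge0$.

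Let $u^*$ be obtained from $\bar u$ by shifting only component $k$ by one step. It differs from $\bar u$ only at $k$, and from the shift of $\bar u$ only at $i$. For $j\in Z$, let $s_j=0$ if $d(k,j)\ge r$. Otherwise let $s_j=1$, in which case $d(i,j)\ge r$. Then $s_i=0$ and $s_k=1$, so $u_j^*(t)=\bar u_j(t+s_j)$ for all $j\in Z$.

Given $x(t-r)$, the state $x_j(t)$ does not depend on the last $r$ inputs of a subsystem $l$ with $d(l,j)\ge r$. Hence (\ref{fade}) gives
\[
\big|\bar y_j[u^*](t)-\bar y_j(t+s_j)\big|\le\beta(r)\le\nu,\qquad j\in Z,
\]
where for $r=\infty$ we pass to the limit. Start the plant at $\bar x[u^*](0)$ and each $C_j$, $j\in Z$, at $c_j^{s_j}$. No edge enters $Z$ from outside. By induction on $t$, the subsystems in $Z$ follow $\bar x[u^*]$, the noise can make sensor $j$ report $\bar y_j(t+s_j)$, and $C_j$ applies $u_j^*(t)$. Thus inputs $i$ and $k$ keep the wrong relative phase forever, contradicting (\ref{forced}).
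\end{proof}

We can now state the first main result. Its benchmark is the existence of a single good trajectory, so it covers every centralized controller, whatever its information and memory.

\begin{theorem}\label{main}
Let $\Sigma$ be transparent and satisfy Assumption \ref{A}, as a generic contractive network does. The following are equivalent.
\begin{itemize}
\item[(a)] Graph $\G$ is unilateral.
\item[(b)] Whenever some trajectory meets a specification within $\theta\ge0$, Problem \ref{prob} has a finite--state solution with accuracy $\theta+\varepsilon$ for every $\varepsilon>0$.
\item[(c)] Statement (b) holds with arbitrary local controllers in place of finite--state ones.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{per} gives a period $P$ with $\Lib\neq\varnothing$, so (a) implies (b) by Theorem \ref{design}. Clearly (b) implies (c). If (a) fails, choose $i,k$ with neither reachable from the other. Then $d(k,j)=\infty$ for $j\in\Up(i)$, and $d(i,j)=\infty$ for $j\in\Up(k)$. Proposition \ref{obst} with $r=\infty$ refutes (c).
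\end{proof}

\begin{remark}\label{precision}
Let $\G$ be connected with two--way edges and diameter $D\geq1$. Proposition \ref{obst} applies to two vertices at distance $D$, with $r=\lceil D/2\rceil$. For the resulting specification and accuracy, every solution has $\nu<\beta(\lceil D/2\rceil)$. The need for fine sensors in long networks is therefore not an artifact of our design.
\end{remark}

Without the graph condition, there is no general test for whether a given specification needs agreement.

\begin{proposition}\label{domino}
Consider the transparent networks $x_i(t+1)=u_i(t)$, $i=1,2$, on the graph with no edges, with finite $\U_i\subset\Z$. Given $\U_1,\U_2$ and $L_Q$, it is undecidable whether Problem \ref{prob} has a finite--state solution with accuracy $1/4$.
\end{proposition}

\begin{proof}
Take $Y_Q=\U_1\times\U_2$. With exact measurements, each of the two closed loops has a periodic orbit, and the two orbits can be started at independent phases. So a solution yields periodic sequences $v_1,v_2$ such that every relative shift of the pair shares a tail with a word of $L_Q$. Conversely, such sequences yield a solution made of two cyclic counters.

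Given a finite set of Wang tiles, let $\U_1$ encode the tiles and a symbol $\#$, and let $\U_2=\{0,1\}$. A \textit{row} is a nonempty word of tiles that match horizontally, including the last with the first. Let $L_Q$ impose three conditions:
\begin{itemize}
\item $v_1$ is a sequence of rows separated by $\#$;
\item $v_2$ contains infinitely many $1$'s;
\item if $t<t'$ are successive positions of $1$ in $v_2$, then either $v_1(t)=v_1(t')=\#$, or both are tiles and $v_1(t')$ fits on top of $v_1(t)$.
\end{itemize}
This language is $\omega$--regular. Given a tiling of a torus of width $p$, list its rows cyclically as $v_1$ and let $v_2=(10^p)^\omega$. All relative shifts then satisfy the conditions from some time on.

Conversely, suppose that all relative shifts of a periodic pair do so, and let $\ell$ be a distance between successive $1$'s of $v_2$. The matching in the third condition then holds for $v_1(t)$ and $v_1(t+\ell)$ at every $t$. Hence the translates of one row by $\ell,2\ell,\dots$ are rows of the same length, each fitting on the previous one. They repeat periodically, so they tile a torus. Existence of such a tiling is undecidable \cite{GK}.
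\end{proof}

\section{Disturbances, communication and controller synthesis}\label{sec6}

With disturbances, the controllers must also learn about remote events as they occur. We treat linear networks
\begin{equation}\label{lin}
x_i(t+1)=\sum_{j\in\Nb[i]}A_{ij}x_j(t)+B_ia_i(t),\qquad a_i=(u_i,w_i)\in\U_i\times\W_i,
\end{equation}
written globally as $x(t+1)=Ax(t)+Ba(t)$. The sets $\U_i$ and $\W_i$ are finite sets of vectors containing the origin, and the disturbances $w_i$ are not measured. In Problem \ref{prob}, the specification must now be met for all disturbance sequences.

\begin{definition}
An \textit{ideal controller} chooses $u_i(t)$ as an arbitrary function of $t$ and of the values
\begin{equation}\label{cone}
w_j(s),\qquad j\in\Up(i),\quad 0\le s\le t-1-d(j,i).
\end{equation}
It \textit{achieves} $\theta$ if, from some fixed initial state, all resulting trajectories meet $L_Q$ within $\theta$.
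\end{definition}

Consider controllers that share a clock, measure their own states exactly, and send arbitrary messages along the edges of $\G$ at one edge per step. Once initial conditions are fixed, induction on $t$ shows that everything known at vertex $i$ at time $t$ is a function of (\ref{cone}). So ideal controllers include all such architectures. In particular they include solutions of Problem \ref{prob}, run with exact measurements.

Write $\det(I-zA)=\sum_{k=0}^n\chi_kz^k$ and $M_l=\sum_{k=0}^{l-1}\chi_kA^{l-1-k}$. Let $E_i$ be the row vector with $y_i=E_ix$. Expanding the trajectory from $x(t-n)$ and using the Cayley--Hamilton theorem gives
\begin{equation}\label{arma}
\sum_{k=0}^n\chi_k\,y_i(t-k)=\sum_{l=1}^nE_iM_lB\,a(t-l),\qquad t\ge n.
\end{equation}
Call the network \textit{decodable} if, for every $i$, the value of the right side determines $a_j(t-1-d(j,i))$ for all $j\in\Up(i)$. For rational data this is a finite test.

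\begin{proposition}\label{dec}
For fixed $\G$, dimensions and alphabets, the parameters $(A_{ij},B_i)$ of the networks that are not decodable lie in the zero set of a nonzero polynomial.
\end{proposition}

\begin{proof}
Fix $i$ and $j\in\Up(i)$, and let $d=d(j,i)\le n-1$. Take two windows $(a(t-l))_{l=1}^n$ whose difference $\delta(l)$ has $\delta_j(d+1)\ne0$. They give the same value in (\ref{arma}) exactly when the polynomial $\sum_lE_iM_lB\delta(l)$ in the parameters vanishes.

The entries of $M_l$ are homogeneous of degree $l-1$ in $A$, and block $(i,j)$ of $A^m$ vanishes for $m<d$. So the part of this polynomial that involves $B_j$ and has degree $d$ in $A$ is the first coordinate of $(A^d)_{ij}B_j\delta_j(d+1)$. This part is not identically zero. Indeed, set to $1$ the entries of $A$ joining first coordinates along one shortest path, set all others to $0$, and take $\delta_j(d+1)^\top$ as the first row of $B_j$. The product of these finitely many nonzero polynomials proves the claim.
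\end{proof}

The right side of (\ref{arma}) takes finitely many values. Decoding therefore remains exact under sufficiently small noise and quantization errors, whatever the controllers do.

\begin{remark}
If $x(0)=0$, then (\ref{arma}) holds for all $t\ge0$, with zeros at negative times. On any graph, local controllers with unbounded memory that start together can thus recover all the data (\ref{cone}) in a decodable network at rest. They can reproduce any ideal controller input for input, with no messages.
\end{remark}

The second main result removes the common start and the unbounded memory.

\begin{theorem}\label{dist}
Let network (\ref{lin}) be decodable, let $A$ have spectral radius less than one, and let $\G$ be unilateral. Let $L_Q$, $\theta\geq0$ and $\varepsilon>0$ be given.
\begin{itemize}
\item[(i)] If an ideal controller achieves $\theta$, then Problem \ref{prob} has a finite--state solution with accuracy $\theta+\varepsilon$.
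\item[(ii)] For rational data, an algorithm either returns such a solution or correctly reports that no ideal controller achieves $\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: a finite game.} Choose $\tau$ with $\sum_{l>\tau}\max_a\|A^{l-1}Ba\|\le\varepsilon/3$, and let
\[
\hat x(t)=\sum_{l=1}^\tau A^{l-1}Ba(t-l).
\]
Every trajectory has $\|x(t)-\hat x(t)\|\le\varepsilon/2$ for large $t$. Let $\Omega$ be the set of sequences $a=(u,w)$ for which $\hat x$ meets $L_Q$ within $\theta+\varepsilon/2$. This set is $\omega$--regular, because an automaton can store $\tau$ letters and guess the tracked word. Membership is unaffected by adding or deleting a finite prefix. An ideal controller that achieves $\theta$ keeps $a$ in $\Omega$. Conversely, $a\in\Omega$ implies that $x$ meets $L_Q$ within $\theta+\varepsilon$, from any initial state.

Consider a game in which the environment plays $e(t)=w(t-N+1)$, with arbitrary values of $w$ at negative times. Player $i$ observes the components in $\Up(i)$ of $e(0),\dots,e(t-1)$. It outputs a \textit{rule}, that is, a map that assigns $u_i(t)$ to the remaining values
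\[
w_j(s),\qquad j\in\Up(i),\quad t-N<s\le t-1-d(j,i).
\]
This is the prescription device of \cite{NMT}, and there are finitely many rules. The players win if the resulting sequence $(u,w)$ lies in $\Omega$. This condition is $\omega$--regular, since each $(u(t),w(t))$ is determined by $N$ consecutive moves.

An ideal controller that achieves $\theta$ gives winning strategies. By (\ref{order}) the observations are nested, so by Fact \ref{nested} we can decide whether the game is won, and if so compute finite--state winning strategies. It remains to turn these into a solution of Problem \ref{prob}.

\textit{Step 2: the controllers.} Let $m_i(t)$ be the memory of the strategy of player $i$; it determines the rule at time $t$. Let $\mathcal M_i$ be the set of reachable tuples $(m_1,\dots,m_i)$. Such a tuple is updated using only the components of $e$ in $\Up(i)$. Each tuple in $\mathcal M_{i-1}$ extends to one in $\mathcal M_i$.

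Controller $C_i$ uses (\ref{arma}) to decode and store $a_j(s)$ for $j\in\Up(i)$ and $t-2N<s\le t-1-d(j,i)$. All trajectories eventually stay in one fixed ball. So with a fine enough finite quantizer and small enough $\nu$, the stored data are correct from some time on, from any initial condition.

The controller also stores a nonempty set $S\subseteq\mathcal M_i$ of candidates for the tuple at time $t-N$, one of which is marked. At time $t$ it proceeds as follows.
\begin{enumerate}
\item It advances a copy of the marked candidate by $N$ steps and applies the resulting rule of player $i$.
\item It deletes every candidate whose rules do not give the decoded inputs $u_1(t-N),\dots,u_{i-1}(t-N)$.
\item It advances the survivors by one step. If there are none, it refills $S$ with all of $\mathcal M_i$. The mark follows its candidate if that survived, and otherwise moves to any element of $S$.
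\end{enumerate}
By (\ref{order}), all these operations use only stored data.

\textit{Step 3: convergence.} We show by induction on $i$ that some sequence in $\mathcal M_i$, evolving under the true disturbances, produces the true inputs $u_1,\dots,u_i$ at all large times. There is nothing to prove for $i=0$.

Given such a sequence for $i-1$, extend it at one large time to a tuple of $\mathcal M_i$ and let it evolve. This extension passes all later tests of $C_i$. If $S$ is refilled later on, it contains the extension from then on and never becomes empty again. So there are only finitely many refills. In their absence, $|S|$ never increases, and it decreases whenever the marked candidate is deleted. Eventually the marked candidate is never deleted again. It then produces $u_1,\dots,u_{i-1}$ because it passes the tests, and it produces $u_i$ by construction. This completes the induction.

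For $i=N$, the true sequence $(u,w)$ is generated from some time on by the winning strategies, starting from a reachable tuple of memories. It thus shares a tail with a winning play and belongs to $\Omega$.
\end{proof}

\begin{remark}
A sufficiently small bounded term added to (\ref{lin}) changes (\ref{arma}) by less than the decoding margin, and the state by less than $\varepsilon/6$. The controllers therefore also tolerate sufficiently small bounded nonlinearities and continuous disturbances.
\end{remark}

The graph condition is again exact.

\begin{theorem}\label{undec}
Fix a decodable network (\ref{lin}) with rational data, with spectral radius less than one, and with $|\U_j|,|\W_j|\ge2$ for all $j$. If $\G$ is not unilateral, then no algorithm with input $(L_Q,\theta,\varepsilon)$ has the property in Theorem \ref{dist}(ii) for this network.
\end{theorem}

\begin{proof}
Choose $i,k$ with neither reachable from the other. Read the values of $u_i,u_k,w_i,w_k$ as bits through fixed surjections onto $\{0,1\}$. Take an instance of the safety game in Fact \ref{fork}.

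A \textit{round} of length $h$ is a time interval on which the bits of both $w_i$ and $w_k$ have the form $110\,b_10\,b_20\cdots b_h0$. The two lists of $b$'s may differ. The four bits at the positions of the $b$'s form a finite play of the safety game. Let $\Omega$ contain $(u,w)$ unless some tail is a concatenation of rounds, infinitely many of which contain a lost play. The pattern $11$ marks the start of a round. The set $\Omega$ is $\omega$--regular and unaffected by finite prefixes.

If the safety game can be won, an ideal controller guarantees $\Omega$ by restarting the winning strategies after each $110$. If it cannot, K\"onig's lemma gives an $h$ such that every pair of strategies can be defeated within $h$ moves. Fix any ideal controller and hold the other disturbances at zero. Since $k\notin\Up(i)$ and $i\notin\Up(k)$, after any history its behavior in the next round of length $h$ is such a pair of strategies. The disturbances can therefore make it lose every round. So $\Omega$ can be guaranteed exactly when the safety game can be won.

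It remains to express $\Omega$ as a specification. Decodability implies that $a\mapsto Ba$ is injective on the alphabet. Hence, for a small rational $\theta>0$, if $x(t)$ and $x(t+1)$ are within $2\theta$ of $q$ and $q'$, then $a(t)$ is the unique minimizer of $\|q'-Aq-Ba\|$. Let $Y_Q$ be a finite rational $\theta$--net of a ball in which all trajectories eventually stay. Let $L_Q$ consist of the words whose sequence of minimizers lies in $\Omega$, with ties broken in a fixed way. A trajectory meets $L_Q$ within $\theta$ if $a\in\Omega$, and does not meet it within $2\theta$ otherwise. Called with $\varepsilon=\theta$, the algorithm would decide the safety game.
\end{proof}

\section{An illustrative example}\label{sec7}

Consider three rooms in a row, with on/off heaters $u_i\in\{0,1\}$ and normalized temperatures
\[
x_1^+=\tfrac14x_2+u_1,\qquad x_2^+=\tfrac14(x_1+x_3)+u_2,\qquad x_3^+=\tfrac14x_2+u_3 .
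\]
The specification is the periodic word
\[
\Big(\big(\tfrac{15}{14},\tfrac27,\tfrac1{14}\big)\big(\tfrac1{14},\tfrac27,\tfrac{15}{14}\big)\Big)^\omega .
\]
It is the steady state in which the outer heaters take turns and the middle one stays off. If the corresponding open--loop controllers start in the wrong relative phase, then $u_1=u_3$ and the error is at least $1/2$ from time $1$ on.

The middle heater cannot relay anything, but the middle room does. For $t\ge3$,
\[
16x_3(t)-2x_3(t-2)=16u_3(t-1)+4u_2(t-2)+u_1(t-3)-u_3(t-3).
\]
Let $C_1$ alternate from an arbitrary phase, and let $C_2$ apply zero. Let $C_3$ apply the element of $\{0,1\}$ nearest to
\[
16\tilde y_3(t)-2\tilde y_3(t-2)-16u_3(t-1)+u_3(t-3).
\]
If the measurement errors, including quantization, are below $1/36$, then $u_3(t)=u_1(t-3)=1-u_1(t)$ for all $t\ge3$. This holds for any initial contents of the memories. From then on the tracking error is at least halved at each step.

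\section{Conclusions}\label{sec8}

For generic contractive networks with finite inputs, and for specifications that allow a finite transient, local feedback can always replace prior agreement exactly when the interaction graph is unilateral. For decodable stable linear networks with finite--valued disturbances at every subsystem, the same condition separates decidable from undecidable synthesis. When it holds, communication at the speed of the plant does not improve the infimal accuracy.

Two questions remain. Theorem \ref{dist} has not been extended to general nonlinear networks, since transparency concerns only periodic inputs. Also, we claim no efficiency for the offline computations, and it would be useful to know when they can scale with $N$ as well as those of \cite{PPD}.

\begin{thebibliography}{99}
\bibitem{BMB} D. Berwanger, A. B. Mathew and M. van den Bogaard. Hierarchical information and the synthesis of distributed strategies. \textit{Acta Informatica} 55, 2018.
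\bibitem{Dij} E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. \textit{Commun. ACM} 17, 1974.
\bibitem{DPB} N. Dubbini, B. Piccoli and A. Bicchi. Left invertibility of discrete systems with finite inputs and quantised output. \textit{Int. J. Control} 83, 2010.
\bibitem{FS} B. Finkbeiner and S. Schewe. Uniform distributed synthesis. \textit{Proc. LICS}, 2005.
\bibitem{GST} M. Golubitsky, I. Stewart and A. T\"or\"ok. Patterns of synchrony in coupled cell networks with multiple arrows. \textit{SIAM J. Appl. Dyn. Syst.} 4, 2005.
\bibitem{GK} Yu. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. \textit{Siberian Math. J.} 13, 1972.
\bibitem{Joly} R. Joly. Observation and inverse problems in coupled cell networks. \textit{Nonlinearity} 25, 2012.
\bibitem{KHY} H. Kobayashi, H. Hanafusa and T. Yoshikawa. Controllability under decentralized information structure. \textit{IEEE Trans. Automat. Control} 23, 1978.
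\bibitem{KV} O. Kupferman and M. Y. Vardi. Synthesizing distributed systems. \textit{Proc. LICS}, 2001.
\bibitem{MOMK} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani. Real interference alignment: exploiting the potential of single antenna systems. \textit{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{NMT} A. Nayyar, A. Mahajan and D. Teneketzis. Optimal control strategies in delayed sharing information structures. \textit{IEEE Trans. Automat. Control} 56, 2011.
\bibitem{PR} A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. \textit{Proc. FOCS}, 1990.
\bibitem{Pola26} G. Pola. On incremental design of large-scale networks of nondeterministic metric finite state systems. arXiv:2607.09313, 2026.
\bibitem{PPD} G. Pola, P. Pepe and M. D. Di Benedetto. Decentralized supervisory control of networks of nonlinear control systems. arXiv preprint, June 2016.
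\bibitem{Sch} S. Schewe. Distributed synthesis is simply undecidable. \textit{Inform. Process. Lett.} 114, 2014.
\bibitem{Ste} I. Stewart. Overdetermined constraints and rigid synchrony patterns for network equilibria. \textit{Port. Math.} 77, 2020.
\bibitem{SH} S. Sundaram and C. N. Hadjicostis. Distributed function calculation and consensus using linear iterative strategies. \textit{IEEE J. Sel. Areas Commun.} 26, 2008.
\bibitem{Tri} S. Tripakis. Decentralized control of discrete-event systems with bounded or unbounded delay communication. \textit{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{Wit} H. S. Witsenhausen. A counterexample in stochastic optimum control. \textit{SIAM J. Control} 6, 1968.
\bibitem{Yin} X. Yin. Decentralized decision-making for finite-state systems over finite alphabets is undecidable. arXiv:2606.18126, 2026.
\end{thebibliography}

\section{Appendix}

\subsection{Incremental stability}
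In \cite{PPD} it is assumed that a locally Lipschitz function $V$ satisfies
\begin{gather*}
\underline\alpha(\|x-x'\|)\le V(x,x')\le\overline\alpha(\|x-x'\|),\qquad |V(x,y)-V(x,z)|\le\sigma(\|y-z\|),\\
V(f(x,u),f(x',u))\le V(x,x')-\rho(V(x,x')),
\end{gather*}
for functions $\underline\alpha,\overline\alpha,\sigma,\rho$ of class $\mathcal K_\infty$. With $b=1+\max_u\sigma(\|f(0,u)\|)$, these give
\[
V(f(x,u),0)\le V(x,0)-\rho(V(x,0))+b .
\]
So the compact set $\X=\{x:V(x,0)\le\rho^{-1}(2b)+b\}$ is invariant, and outside it $V(x,0)$ drops by at least $b$ per step. Along two trajectories with the same input, $V(x,x')$ never increases, and it drops by at least $\rho(s)$ per step while it exceeds $s>0$. Since $V$ is bounded on $\X\times\X$, Assumption \ref{A} follows.

\subsection{Games with partial observation}

\begin{fact}[\cite{PR,KV,FS}; see also \cite{BMB}]\label{nested}
Let an $\omega$--regular set of sequences $(e(t),o_1(t),\dots,o_N(t))$ over finite alphabets be given. Let $\pi_1,\dots,\pi_N$ be maps on the alphabet of $e$ such that each $\pi_i$ is a function of $\pi_{i+1}$. It is decidable whether there are strategies
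\[
o_i(t)=g_i\big(\pi_ie(0),\dots,\pi_ie(t-1)\big)
\]
for which all resulting sequences lie in the set. If there are, finite--state ones exist and can be computed.
\end{fact}

\begin{fact}[\cite{PR,Sch}]\label{fork}
Let a regular set of lost finite plays over bits $(e_1,e_2,o_1,o_2)$, closed under extension, be given. It is undecidable whether there are strategies $o_i(t)=g_i(e_i(0),\dots,e_i(t-1))$, $i=1,2$, under which no lost play occurs. (Larger finite alphabets reduce to bits by block coding.)
\end{fact}

\end{document}
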